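# Beyond the Base-(k+1) Graph: Trading Rounds for Tuned Edges in Finite-time Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Base-$(k+1)$ Graph of Takezawa et al. averages the parameters of any $n$ nodes exactly, with maximum degree $k$, in at most $2\log_{k+1}n+2$ rounds. Unlike the hypercube, it needs edge weights tuned to $n$, sometimes linearly many. We determine how far these two costs can be reduced together. Call an edge *tuned* if its weight differs from $1/(k+1)$. Fix $k$, and suppose that $n$ has a prime factor not dividing $k+1$. For every $3\le s\le n$, we prove that the minimum number of rounds with at most $s$ tuned edges is
$$\log_{k+1}(n^2/s)+O(\log\log n).$$
Thus three tuned edges in the whole sequence match the leading term of the Base-$(k+1)$ Graph, and its factor $2$ cannot be improved with $n^{o(1)}$ tuned edges. For almost all $n$, two tuned edges also attain the factor $2$, but one does not: it requires $(5/2-o(1))\log_{k+1}n$ rounds. One tuned edge suffices for every large $n$ if $(11/4+o(1))\log_{k+1}n$ rounds are allowed.

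## 1 Introduction

In decentralized learning, each node repeatedly mixes its parameter with those of a few neighbors. Some sequences of sparse graphs bring all nodes to the exact average in finitely many rounds, and the convergence guarantee of Decentralized SGD on such a sequence is governed by its length [1]. When $n$ is a power of $k+1$, it suffices to take unweighted means in groups of $k+1$ nodes for $\log_{k+1}n$ rounds. Every edge then has weight $1/(k+1)$, and the only operation needed is a small All-Reduce.

Takezawa et al. [1] removed the restriction on $n$ with the Base-$(k+1)$ Graph. Their construction pays twice. The bound on the length doubles, and some edges receive weights that depend on $n$. For example, when $k=1$ and $n=2^{p+1}-1$, one round contains $(n-1)/2$ edges of weight $2^p/n$. Some such weight is unavoidable, since unweighted pairwise means reach the exact consensus only when $n$ is a power of two [2].

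This leads to the question studied here: *How many edges must be tuned to $n$, and how many rounds does each budget of tuned edges require?* Table 1 gives our answers. They show that the two costs are linked: doubling the length is the price of using few tuned edges. The Base-$(k+1)$ Graph pays this price without always obtaining the saving. With three tuned edges we match its leading term. With polylogarithmically many, we use fewer than $2\log_{k+1}n$ rounds.

**Table 1.** Lengths for fixed maximum degree $k$. Logarithms have base $k+1$.

| Topology | Tuned edges | Length | #Nodes $n$ |
|---|---|---|---|
| Hyper-hypercube [1] | $0$ | $\log n$ | A power of $k+1$ |
| Base-$(k+1)$ Graph [1] | Can be $\Theta(n)$ | $\le 2\log n+2$ | Any |
| **Theorems 1, 3** | $3\le s\le n$ | $\le\log(n^2/s)+O(\log\log n)$ | All large |
| **Theorem 2** | $2$ | $\le(2+o(1))\log n$ | Almost all |
| **Theorem 2** | $1$ | $\le(11/4+o(1))\log n$ | All large |
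| **Any topology (Theorem 4)** | $s$ | $\ge\log(n^2/s)-1$ | Not dividing a power of $k+1$ |
| **Any topology (Theorem 5)** | $1$ | $\ge(5/2-o(1))\log n$ | Almost all |

## 2 Related Work

**Finite-time Convergence.** Shi et al. [2] and Liu et al. [3] studied when unweighted averaging in pairs or cliques can be exact. Nguyen et al. [4] applied finite-time convergent sequences to gradient tracking. Ding et al. [5] average any $n$ nodes in $\lceil\log_2n\rceil$ rounds using an auxiliary variable, which is outside the model of mixing matrices considered here.

The closest work on using few special weights is that of Jiang et al. [6]. They average within $\tau$ blocks, apply one matrix with $\tau(\tau-1)/2$ edges, and average within the blocks again. That matrix has maximum degree of order $\tau$ and can have negative entries, and $\tau$ can be of order $\log n$. Our construction also begins and ends with block averages, as in [1, 6].

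**Exact Randomization.** Janzer, Johnson and Leader [7] showed that the minimum total number of weighted pairwise exchanges for exact averaging is $\frac12n\log_2n+O(n)$. Our Lemma 1 is a one-round relative of their procedure for equalizing two groups.

Feldman et al. [8] simulate a fair $n$-sided die in $O(\log n)$ flips with two types of coins. This corresponds to making one row of a matrix uniform, whereas we need all rows simultaneously from doubly stochastic factors. We use the digit trees of Knuth and Yao [9] and the multiplication identity of Karatsuba [10]. We know of no earlier trade-off between length and the number of tuned edges, and no earlier construction with a bounded number of them for all large $n$.

## 3 Preliminary and Notation

**Notation.** Fix $k\ge1$ and put $K=k+1$. Logarithms have base $K$, and $\ell=\lceil\log n\rceil$. Implied constants may depend on $k$, and on $\varepsilon$ where it appears. All constructions assume that $n$ is sufficiently large. Let $J=\frac1n\mathbf 1\mathbf 1^\top$, and let $e_i$ be the $i$-th unit vector. For real matrices, $A\equiv A'$ means that $A-A'$ has integer entries.

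A bound containing $o(1)$ holds for *almost all* $n$ if, for each fixed $\varepsilon>0$ in place of $o(1)$, the exceptions have natural density zero. We use the standard facts that a nonzero integer of absolute value $N^{O(1)}$ has $N^{o(1)}$ divisors, and that consecutive Farey fractions $b/q<b'/q'$ of order $Q$ satisfy $b'q-bq'=1$ and $q+q'>Q$ [11].

**Topology.** We use undirected graphs with nonnegative weights, as in [1].

**Definition 1.** A *round* is a symmetric doubly stochastic matrix with at most $k$ nonzero off-diagonal entries in each row. A sequence of rounds $W^{(1)},\dots,W^{(m)}$ is *finite-time convergent* if $W^{(m)}\cdots W^{(1)}=J$.

**Definition 2.** An edge is *plain* if its weight is $1/K$, and *tuned* otherwise. Self-loops are not edges, and an edge is counted once for every round in which it occurs. Let $T(n,s)$ be the minimum length of a finite-time convergent sequence with at most $s$ tuned edges.

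To *average* a set of $K^j$ nodes means to run the hyper-hypercube on it. This takes $j$ rounds of disjoint plain $K$-cliques. In our constructions, a tuned edge is always isolated in its round. With weight $\theta\in[0,1]$, it replaces $(x,y)$ by $((1-\theta)x+\theta y,\ \theta x+(1-\theta)y)$.

## 4 Construction of Sequences with Few Tuned Edges

We first reduce the construction to a matrix congruence, and solve that congruence with three, two and one tuned edges. We then treat large budgets.

### 4.1 Reduction to a Congruence

Let $B$ be the least power of $K$ with $B\ge\ell^4$, and put $r=B+(n\bmod B)$. Write $(n-r)/B$ in base $K$ with digits in $\{1,\dots,K\}$. This splits the nodes into $L=O(\ell)$ *blocks* of sizes
$$N_1\ge N_2\ge\dots\ge N_{L-1}=B,\qquad N_L=r\in[B,2B).$$
The sizes $N_1,\dots,N_{L-1}$ are powers of $K$, and each power from $B$ to $N_1$ occurs between $1$ and $K$ times. Hence $N_1\ge n/(3K)$, and $\kappa_i:=N_{i-1}/N_i\in\{1,K\}$ for $2\le i<L$. Define $h\in\mathbb Z^{L-1}$ by
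$$h_i=\frac{N_1+\dots+N_i}{N_i},\qquad\text{so that}\qquad h_1=1,\quad h_i=\kappa_ih_{i-1}+1 .$$

**Definition 3.** A vector $v\in\mathbb Z^{L-1}$ is *$c$-tame* if its entries lie in $[0,n]$, $v_1\le c$, and $v_i\le\kappa_iv_{i-1}+c$ for $2\le i<L$.

The vector $h$ is $1$-tame. For positive integers $x$ and $q\le n$, the vector $v=xh\bmod q$ is $x$-tame, because $v_i$ is the least nonnegative residue of $\kappa_iv_{i-1}+x$.

**Proposition 1.** Let $t,t'\le2\ell$ be integers such that $H=K^t/n$ and $H'=K^{t'}/n$ are at least $\ell^3$. Put $\alpha=K^{t+t'}/n$, and let $s\le3$. Suppose that
$$\alpha\,hh^\top\equiv\sum_{g=1}^s\theta_g\,u_gv_g^\top,\tag{1}$$
where $\theta_g\in[0,1]$, each $v_g$ is $(H/\ell^3)$-tame, each $u_g$ is $(H'/\ell^3)$-tame, and
$$\theta_g\|u_g\|_\infty\|v_g\|_\infty\le\alpha/\ell^3 .\tag{2}$$
Then $T(n,s)\le t+t'+O(\log\ell)$.

The proof is in Sec. A. Apart from $O(\log\ell)$ rounds at each end that handle block $L$, the sequence has three steps.

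**Step 1.** In $t$ plain rounds, average the blocks and prepare prescribed mixtures of their means.

**Step 2.** Apply the $s$ tuned edges in a single round.

**Step 3.** Run a sequence of the kind used in Step 1 backwards, for $t'$ plain rounds.

In suitable coordinates, plain edges can transport any integer matrix close to the required one. The tuned edges only have to supply its fractional part, which is Eq. (1).

### 4.2 Three Tuned Edges

Taking $u=v=h$ solves Eq. (1) with one edge, but this generally violates Eq. (2) unless $t+t'$ is close to $3\log n$. We therefore split $h$ into two half-length digits.

**Theorem 1.** For all sufficiently large $n$, $T(n,3)\le2\log n+O(\log\log n)$.

*Proof.* Take $t=t'$ minimal with $H\ge\ell^4$. Put $Q=\lceil\sqrt n\rceil$, $v=\lfloor h/Q\rfloor$ and $w=h\bmod Q$. Since $h=Qv+w$, Karatsuba's identity gives
$$hh^\top=(Q^2-Q)\,vv^\top+Q\,(v+w)(v+w)^\top+(1-Q)\,ww^\top .$$
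So Eq. (1) holds when the three weights are the fractional parts of $\alpha(Q^2-Q)$, $\alpha Q$ and $\alpha(1-Q)$.

The vector $w$ is $1$-tame. The vector $v$ is $K$-tame, because $h_i\le\kappa_i(Qv_{i-1}+Q-1)+1\le Q(\kappa_iv_{i-1}+K)$. Hence $v+w$ is $(K+1)$-tame. All entries are at most $2Q$, and $4Q^2\le n\ell^5\le\alpha/\ell^3$. Proposition 1 applies. ∎

### 4.3 One and Two Tuned Edges

With two edges, one can carry a rational approximation of $\alpha$ and the other the small error. With one edge, we need to factor a residue into two small integers. The details are in Sec. B.

**Theorem 2.**

(a) For almost all $n$, $T(n,2)\le(2+o(1))\log n$.

(b) Let $\gamma<1$. Suppose that every unit modulo $q$ is congruent to $xy$ for some $1\le x,y\le q^{\gamma+o(1)}$ as $q\to\infty$. Then $T(n,1)\le(2+\gamma+o(1))\log n$.

(c) Unconditionally, $T(n,1)\le(11/4+o(1))\log n$.

### 4.4 Many Tuned Edges

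A larger budget lets us shorten the second half of the sequence. We give many small sets the correct mean at once, and then average each set separately. The proof is in Sec. C.

**Theorem 3.** For all sufficiently large $n$ and all $3\le s\le n$,
$$T(n,s)\le\log(n^2/s)+O(\log\log n).$$

## 5 Lower Bounds

The first bound holds because every pair of nodes must communicate through a tuned edge.

**Theorem 4.** Suppose that $n$ has a prime factor not dividing $K$. A finite-time convergent sequence of length $m$ with $s$ tuned edges satisfies $n^2\le4sK^{m-1}$. In particular, $T(n,s)\ge\log(n^2/s)-1$ for $s\ge1$.

*Proof.* Expand entry $(i,j)$ of the product as a sum over walks $j=i_0,i_1,\dots,i_m=i$. The factor $W^{(t)}_{i_ti_{t-1}}$ is a multiple of $1/K$ unless $i_{t-1},i_t\in\{a,b\}$ for a tuned edge $\{a,b\}$ of round $t$. Since $1/n\notin\mathbb Z[1/K]$, some walk of nonzero weight has such a step. A tuned edge in round $t$ can be reached from at most $2K^{t-1}$ nodes $j$, and can reach at most $2K^{m-t}$ nodes $i$. It therefore serves at most $4K^{m-1}$ of the $n^2$ pairs. ∎

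The same proof works if we fix a prime $p\mid n$ and count only the edges whose weights are not rationals with denominator prime to $p$. For example, when $n$ has a prime factor larger than $K$, the bound survives if unweighted cliques of all sizes up to $K$ are free.

**Corollary 1.** If $n$ is large, has a prime factor not dividing $K$, and $3\le s\le n$, then
$$T(n,s)=\log(n^2/s)+O(\log\log n).$$

For $k=1$ and $n=2^p+1$, the Base-2 Graph has one tuned edge and length $2p+1$. Theorem 4 shows that this is within one round of $T(n,1)$. The next theorem, proved in Sec. D, shows that such values of $n$ are exceptional.

**Theorem 5.** For almost all $n$, $T(n,1)\ge(5/2-o(1))\log n$.

**Corollary 2.** For almost all $n$, two tuned edges are necessary and sufficient for length $(2+o(1))\log n$.

If the hypothesis of Theorem 2(b) holds with $\gamma=1/2$, then $5/2$ is the exact constant for almost all $n$. That hypothesis is a form, with positive $x,y$ and general moduli, of a classical conjecture on modular hyperbolas [12, Sec. 3.1].

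## 6 Conclusion

For every budget from three to $n$, we determined the trade-off between length and tuned edges up to $O(\log\log n)$ rounds. It explains the factor $2$ in the Base-$(k+1)$ Graph as the cost of using few tuned edges. The results are asymptotic in $n$ for fixed $k$, and we make no claim about performance on small networks. Three questions remain open: whether the additive term can be made constant, whether two tuned edges attain the factor $2$ for every large $n$, and where the one-edge constant lies between $5/2$ and $11/4$.

## A Proof of Proposition 1

### A.1 Coordinates

A *mixture* is a probability vector $a\in\mathbb R^L$. A node *holds* $a$ if its value is $\sum_ia_ix_i$, where $x_i$ is the mean of block $i$. Define linear coordinates
$$C_i(a)=\frac{K^t(a_{i+1}+\dots+a_L)}{N_i},\qquad 1\le i<L .$$
Then $C(e_1)=0$. A vector with sum one is recovered from its coordinates by
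$$a_1=1-\frac{N_1C_1}{K^t},\qquad a_i=\frac{N_i(\kappa_iC_{i-1}-C_i)}{K^t}\ \ (1<i<L),\qquad a_L=\frac{B\,C_{L-1}}{K^t}.\tag{3}$$
Primed symbols denote the same objects with $t'$ in place of $t$.

The global mean corresponds to $\pi=(N_1,\dots,N_L)^\top/n$. Its coordinates are
$$\xi_i=K^t/N_i-Hh_i .$$
They satisfy $0<\xi_i\le(2K+2)H$, because $N_{i+1}+\dots+N_L\le(2K+2)N_i$. Since $K^t/N_i$, $nH$ and their primed versions are integers, and $\alpha=nHH'$,
$$n\,\xi'\xi^\top\equiv\alpha\,hh^\top .\tag{4}$$

Put $\rho=1-\pi_1/2$, so that $\frac12\le\rho\le1-\frac1{6K}$. The vector $a^*=e_1+(\pi-e_1)/\rho$ has coordinates $\xi/\rho$. Its entries are $a_1^*=\pi_1/(2\rho)$ and $a_i^*=\pi_i/\rho$ for $i\ge2$.

Let $c=\lfloor\xi/\rho\rfloor$, and let $a^0$ be the vector with sum one and coordinates $c$. As $N_i/K^t=\pi_i/H$, Eq. (3) gives
$$a_i^0=a_i^*\,(1+O(\ell^{-3})),\qquad\text{and hence}\qquad a_i^0\ge\pi_i/3 .$$
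Put $D=\lfloor H/(3K)\rfloor$. By Eq. (3), changing one coordinate of $c$ by at most $D$ changes each $a_i^0$ by at most $\pi_i/3$. Adding the tame vector $v_g$ to $c$ lowers each $a_i^0$ by at most $\pi_i/\ell^3$. Therefore
$$c+de_i\quad(|d|\le D)\qquad\text{and}\qquad c+v_g$$
are coordinates of mixtures. The same holds for $c'+d'e_j$ with $|d'|\le D'$, and for $c'+u_g$.

### A.2 Channels

A *channel* is a pair $(y',y)$ of integer coordinate vectors of mixtures. We call $y$ its input, $y'$ its output, and $y'y^\top$ its *contribution*.

For each $g$, take the two channels $(c'+u_g,\,c)$ and $(c',\,c+v_g)$. Their inputs will be mixed by an edge of weight $\theta_g$, after which they contribute
$$\Phi_g=(c'+u_g)(c+\theta_gv_g)^\top+c'(c+(1-\theta_g)v_g)^\top=2c'c^\top+u_gc^\top+c'v_g^\top+\theta_gu_gv_g^\top .$$
Also take $R=\lfloor\rho^2n\rfloor$ copies of the channel $(c',c)$. We want the total contribution to be $n\xi'\xi^\top$, so consider the error
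$$E=n\,\xi'\xi^\top-R\,c'c^\top-\sum_g\Phi_g .$$
By Eqs. (1) and (4), $E$ is an integer matrix. By Eq. (2) and $\|u_g\|_\infty,\|v_g\|_\infty\le n$, its entries are
$$O(nH+nH'+HH'+\alpha/\ell^3)=O(nDD'/\ell^3).$$

Write $|E_{ji}|=f_2D'D+f_1D+f_0$ with integers $f_2\ge0$, $0\le f_1<D'$ and $0\le f_0<D$. This expresses $E_{ji}$ as a sum of $O(n/\ell^3)$ products $d'd$ with $|d'|\le D'$ and $|d|\le D$, using at most three distinct pairs $(d',d)$. For each product, replace three copies of $(c',c)$ by
$$(c'+d'e_j,\ c+de_i),\qquad(c'-d'e_j,\ c),\qquad(c',\ c-de_i).$$
This adds $d'd\,e_je_i^\top$ to the total contribution. It changes neither the sum of the inputs nor the sum of the outputs. In all, we replace $O(L^2n/\ell^3)=O(n/\ell)$ copies, which is fewer than $R$.

We now have $R+2s$ channels with the following properties:

- Their total contribution, after the tuned edges, is $n\xi'\xi^\top$.
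- Only $O(\ell^2)$ distinct inputs occur.
- The input mixtures sum to $Ra^0+O(1)$ in each entry.

The last two statements also hold for the outputs, with primes.

### A.3 Preparing the Inputs with Plain Edges

Assume for now that all nodes of block $L$ start with the same value. Average block $i<L$ in rounds $1,\dots,\log N_i$.

Suppose that we need $z$ nodes holding a mixture $a$ with integer coordinates. By Eq. (3), $a_i$ is a multiple of $N_i/K^t$ for $i<L$, and $a_L$ is a multiple of $K^{-t}$. For each $i$ and $\delta$, take as many leaves with label $i$ and depth $\delta$ as the digit of $K^{-\delta}$ in the base-$K$ expansion of $a_i$. Since $\sum_ia_i=1$, Kraft's equality holds, so these are the leaves of a full $K$-ary tree. Give each leaf with label $i$ the value $x_i$, and each internal vertex the mean of its children. The root then has value $\sum_ia_ix_i$.

We provide at least $\lceil z/K^\delta\rceil$ nodes for each vertex of depth $\delta$. For a leaf with label $i$, take that many unused nodes of block $i$. For an internal vertex, run $\lceil z/K^{\delta+1}\rceil$ plain cliques in round $t-\delta$, each containing one node from each child. This yields $K\lceil z/K^{\delta+1}\rceil\ge\lceil z/K^\delta\rceil$ nodes, and any surplus stays idle.

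A leaf with label $i<L$ has depth at most $t-\log N_i$, so its block has been averaged before it is used. After round $t$, at least $z$ nodes hold $a$. The tree uses at most $za_i+K(t+1)$ nodes of block $i$.

Run one tree for each distinct input, on disjoint sets of nodes. Together, the trees use at most $Ra_i^0+O(\ell^3)$ nodes of block $i$. For $i\ge2$, this is
$$\rho N_i(1+O(\ell^{-3}))+O(\ell^3)\le N_i,$$
because $N_i\ge\ell^4$ and $1-\rho\ge1/(6K)$. Call the unused nodes of block $1$ *spare*. They hold $e_1$. Since $\pi_1=2(1-\rho)$, their number is at least
$$N_1-\tfrac12\rho\,\pi_1n-o(n)=(1-\rho)(2-\rho)n-o(n)>\frac{n-R}2 .\tag{5}$$
The last inequality follows from $2(1-\rho)(2-\rho)-(1-\rho^2)=3(1-\rho)^2$. Hence every block has enough nodes.

Let $A$ be the product of these $t$ rounds. Independently, let $A'$ be the product of $t'$ rounds that prepare the outputs in the same way.

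### A.4 Assembly

Let $G$ be the $L\times n$ matrix that maps a vector to its block means. Let $\Pi$ be the orthogonal projection that replaces the values in block $L$ by their mean and leaves all other values unchanged. Let $W$ be the round consisting of the $s$ tuned edges, each joining the two nodes that hold the corresponding inputs. Then
$$WA\Pi=XG,\qquad A'\Pi=YG,$$
where the rows of the $n\times L$ matrices $X$ and $Y$ are the mixtures held by the nodes. Double stochasticity gives $X^\top\mathbf 1=Y^\top\mathbf 1=n\pi$.

Match the rows of $X$ with the rows of $Y$ as follows. Match the input of each channel with its output. By Eq. (5), more than half of the remaining rows on each side are spare, so we can match them in such a way that every pair contains a spare row. Let $P$ be the permutation matrix of this matching, and put $F=Y^\top PX$.

The matrix $F$ has the same row and column sums as $n\pi\pi^\top$. Regard $C$ and $C'$ as $(L-1)\times L$ matrices. Since $Ce_1=C'e_1=0$, only the channels contribute to $C'FC^\top$. Therefore
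$$C'FC^\top=n\,\xi'\xi^\top=C'(n\pi\pi^\top)C^\top .$$
The maps $a\mapsto(\mathbf 1^\top a,Ca)$ and $a\mapsto(\mathbf 1^\top a,C'a)$ are invertible, so $F=n\pi\pi^\top$. It follows that
$$\Pi A'^\top PWA\Pi=G^\top FG=J .$$

Finally, let $S$ average a set of $KB$ nodes containing block $L$. This takes $\log B+1$ plain rounds, and $S=S\Pi=\Pi S$. Hence $SA'^\top PWAS=SJS=J$. Multiplying on the left by $P^\top$ gives
$$(P^\top SA'^\top P)\,W\,A\,S=J .$$
The matrix $A'^\top$ is the product of the rounds of $A'$ in reverse order, and conjugation by $P$ only relabels the nodes. This is a finite-time convergent sequence of length $t+t'+2\log B+3$ whose tuned edges all lie in $W$. ∎

## B Proof of Theorem 2

**(a)** Fix $0<\varepsilon<1/4$, and take $t=t'$ minimal with $H\ge n^\varepsilon$. Put $Q=\lceil\sqrt n\rceil$. Let $b/q\le\alpha<b'/q'$ be consecutive fractions with denominators at most $Q$. They differ by $1/(qq')$, and $\max(q,q')\ge Q/2$.

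Suppose first that $\min(q,q')>Qn^{-\varepsilon}$. Put
$$\theta_1=\alpha-b/q\le2n^{\varepsilon-1},\quad u_1=v_1=h,\qquad\theta_2=(b\bmod q)/q,\quad u_2=v_2=h\bmod q .$$
These vectors are $1$-tame and satisfy Eq. (1). The left side of Eq. (2) is at most $2n^{1+\varepsilon}$, while $\alpha\ge n^{1+2\varepsilon}$. Proposition 1 gives $T(n,2)\le(2+2\varepsilon)\log n+O(\log\ell)$.

Otherwise, let $b^*/q^*$ be the one of the two fractions with the smaller denominator. Then $q^*\le2n^{1/2-\varepsilon}$ and $|q^*\alpha-b^*|\le2/Q$. So $n$ divides $q^*K^{2t}-z$ for an integer $z$ with $|z|\le2\sqrt n$. This number is nonzero because $K^{2t}\ge n^2$. For $n\le N$, there are $O(N^{1-\varepsilon}\log N)$ triples $(q^*,z,t)$, and each accounts for $N^{o(1)}$ divisors $n$. These exceptions have density zero.

**(b)** Fix $\varepsilon>0$ with $\gamma+\varepsilon<1$. Take $t$ and $t'$ minimal with $H\ge n^{\gamma+\varepsilon}\ell^3$ and $H'\ge\ell^3$. Write $\alpha=z/q$ in lowest terms, so that $q\mid n$. If $q=1$, Eq. (1) holds with no tuned edge.

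Otherwise, choose $1\le x,y<q$ with $xy\equiv z\pmod q$ and $x,y\le n^{\gamma+\varepsilon}$. For large $q$ this is possible by hypothesis, and for bounded $q$ it is trivial. Put
$$\theta=y/q,\qquad u=h\bmod q,\qquad v=xh\bmod q .$$
Then Eq. (1) holds, $u$ is $1$-tame, and $v$ is $x$-tame. Moreover,
$$\theta\|u\|_\infty\|v\|_\infty\le yq\le n^{1+\gamma+\varepsilon}\le\alpha/\ell^3 .$$
Proposition 1 gives $T(n,1)\le(2+\gamma+\varepsilon)\log n+O(\log\ell)$.

**(c)** We use the following consequence of Weil's bound [12, Theorem 13]. For $\gcd(z,q)=1$ and an integer $1\le X<q$, the number of pairs $1\le x,y\le X$ with $xy\equiv z\pmod q$ is
$$\varphi(q)X^2/q^2+O(q^{1/2+o(1)}).$$
This is positive for $X=\lceil q^{3/4+\varepsilon}\rceil$ and large $q$. So (b) applies with $\gamma=3/4$. ∎

## C Proof of Theorem 3

A *class* is a set of nodes that hold a common value, whatever the initial vector.

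**Lemma 1 (Transport in one round).** Suppose that $n'$ nodes are partitioned into classes of sizes $n_1,\dots,n_p$. Let $M_1,\dots,M_q$ be positive integers with sum $n'$. Suppose that there are trees on $\{1,\dots,p\}$ and on $\{1,\dots,q\}$ whose degrees satisfy
$$F_{ab}:=n_aM_b/n'>\deg(a)\deg(b)-1\qquad\text{for all }a,b .$$
Then there is a round with at most $(p-1)(q-1)$ disjoint edges, and a partition into sets of sizes $M_1,\dots,M_q$, such that after this round every set has the same mean.

*Proof.* Consider the table whose entry $(a,b)$ is the total amount of the value of class $a$ in set $b$. We want this table to be $F$.

For each edge $aa'$ of the first tree and each edge $bb'$ of the second, assign a node of class $a$ to set $b$ and a node of class $a'$ to set $b'$. Join these two nodes with a weight $\theta$. The pair contributes
$$e_ae_b^\top+e_{a'}e_{b'}^\top-\theta\,(e_a-e_{a'})(e_b-e_{b'})^\top$$
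to the table. The matrices $(e_a-e_{a'})(e_b-e_{b'})^\top$ span all matrices with zero row and column sums, and some integer matrix has the same row and column sums as $F$. We can therefore choose the weights in $[0,1)$ so that $F$ minus all contributions is an integer matrix.

Entry $(a,b)$ receives at most $1$ from each of $\deg(a)\deg(b)$ pairs. So every entry of the remainder exceeds $-1$, and is thus nonnegative. Its row sums are the class sizes minus the numbers of nodes needed for the pairs, so those nodes exist. Its column sums are the numbers of unfilled places in the sets. Assign the remaining nodes as this matrix prescribes, and leave them idle. ∎

**Lemma 2 (Large classes).** Let $Q=K^j$, where $j\ge4$ and $n\ge2K^2Q$. In at most $\log n+8$ rounds, with at most $Q$ tuned edges, the nodes can be partitioned into $O(\ell)$ classes of size at least $Q$.

*Proof.* For $4\le i\le j$, choose disjoint sets $X_i$ of size $K^{i+2}$, and subsets $S_i\subset X_i$ of size $K^i+(n\bmod K^i)$. Average $X_i$ in rounds $1,\dots,i+2$.

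For $4\le i<j$, put $Y_i=S_i\cup(X_{i+1}\setminus S_{i+1})$. Its size is a multiple of $K^i$ and is at most $K^{i+3}$. After round $i+3$, it is a union of two classes, each of size at least $K^i$. Apply Lemma 1 to $Y_i$, with sets of size $K^4$ and both trees being paths. The hypothesis holds because $F_{ab}\ge K\ge2$ and $\deg(a)\deg(b)\le2$. Then average each set. After round $i+8$, the set $Y_i$ is a class. This uses fewer than $K^{i-1}$ tuned edges for each $i$, and fewer than $Q$ in total.

Split each $Y_i$ into *pieces* of size $K^i$. Regard every other node outside $S_j$ as a piece of size $1$. Each piece of size $K^i$ is a class and is idle after round $i+8$.

For $i=0,1,2,\dots$, use round $i+9$ to merge the pieces of size $K^i$ in groups of $K$, leaving at most $k$ of them unmerged. A merge uses $K^i$ plain cliques, each with one node from each piece, and produces a piece of size $K^{i+1}$. The total size $n-|S_j|$ is a multiple of $K^j$, so no piece smaller than $K^j$ is left unmerged. The process ends by round $\log n+8$. The final pieces and $S_j$ are the required classes. ∎

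*Proof of Theorem 3.* For $3\le s<\ell^5$, Theorem 1 suffices. Assume that $\ell^5\le s\le n$. Let $M$ be the least power of $K$ with $M\ge n\ell^4/s$, so that $B\le M\le n/2$. Let $Q$ be the least power of $K$ with $Q\ge\ell^2n/M$. Apply Lemma 2, which gives $p=O(\ell)$ classes of size at least $Q$.

With $r$ as in Sec. 4.1, write $n$ as a sum of the following set sizes:

- between $1$ and $n/M$ copies of $M$;
- $O(\ell)$ powers of $K$ in $[B,M)$;
- one copy of $r$.

On the classes, take a star centered at a largest class. On the sets, take a path through those of the first kind, and attach all others to it as leaves. All degrees are $O(\ell)$. The hypothesis of Lemma 1 holds in each of the three possible cases:

- For the central class and any set, $F_{ab}\ge B/p=\Omega(\ell^3)$, while the product of degrees is $O(\ell^2)$.
- For a leaf class and a set on the path, $F_{ab}\ge QM/n\ge\ell^2$, while the product of degrees is $O(\ell)$.
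- For a leaf class and an attached leaf, $F_{ab}>0$ and the product of degrees is $1$.

After the round given by Lemma 1, every set has the global mean. Average all sets except the last one, of size $r$. Then average a set of $KB$ nodes containing that last set. All nodes now hold the global mean.

The length is at most $\log n+\log M+\log B+10=\log(n^2/s)+O(\log\ell)$. The number of tuned edges is at most
$$Q+O\big(\ell\,(n/M+\ell)\big)=O(\ell^2n/M)=O(s/\ell^2)\le s .\qquad∎$$

## D Proof of Theorem 5

**Lemma 3.** Let $n_0$ be the largest divisor of $n$ that is prime to $K$, and suppose that $n_0>1$. If there is a finite-time convergent sequence of length $m$ with at most one tuned edge, then there are integers $x,y$ with
$$xy\equiv-K^m\pmod n,\qquad|x|,|y|\le4K^m/n_0^2 .$$

*Proof.* By Theorem 4, there is exactly one tuned edge. Let it be $\{a,b\}$, in round $t$, with weight $\theta$. Replace its weight by a variable $w$, adjusting the self-loops at $a$ and $b$ accordingly. The round remains nonnegative for $w$ in an interval $[0,w_{\max}]$, where $w_{\max}$ is a multiple of $1/K$. The product of the sequence becomes
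$$P(w)=J-(w-\theta)\,uv^\top,$$
where
$$u=W^{(m)}\cdots W^{(t+1)}(e_a-e_b),\qquad v=W^{(1)}\cdots W^{(t-1)}(e_a-e_b).$$
Both vectors have sum zero and $1$-norm at most $2$. The vectors $K^{m-t}u$ and $K^{t-1}v$ are integral.

Let $w_0$ be an endpoint of the interval nearest to $\theta$, and put $\delta=\theta-w_0$. Both $w_0$ and $2\theta-w_0$ lie in the interval. Hence $J\pm\delta uv^\top$ are both nonnegative, and $|\delta u_iv_j|\le1/n$ for all $i,j$. Since $K^mP(w_0)$ is integral, the matrix
$$Z=nK^m\delta\,uv^\top=nK^mP(w_0)-K^m\mathbf 1\mathbf 1^\top$$
is integral. Its entries are congruent to $-K^m$ modulo $n$, and have absolute value at most $K^m$. In particular, $Z\ne0$.

Divide $K^{m-t}u$ and $K^{t-1}v$ by the greatest common divisors of their entries, obtaining $U$ and $V$. Then $Z=yUV^\top$ for an integer $y$, and $\|U\|_1\|V\|_1\le4K^{m-1}$.

All products $yU_iV_j$ are the same unit modulo $n_0$. So the entries of $U$ are congruent to each other modulo $n_0$. They are not all equal, because $U$ is nonzero and has sum zero. Hence $\|U\|_\infty\ge n_0/2$, and likewise $\|V\|_\infty\ge n_0/2$. The bound on the entries of $Z$ now gives $|y|\le4K^m/n_0^2$.

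Choose $i$ and $j$ minimizing $|U_i|$ and $|V_j|$, and put $x=U_iV_j$. Then $|x|\le4K^{m-1}/n^2$, and $xy=Z_{ij}\equiv-K^m\pmod n$. ∎

*Proof of Theorem 5.* Fix $0<\varepsilon<1$. The sum of $1/d$ over the integers $d$ whose prime factors all divide $K$ converges. Hence $n_0\ge n^{1-\varepsilon/4}$ outside a set of density zero.

Take a large $n$ with this property, and suppose that $m=T(n,1)\le(5/2-\varepsilon)\log n$. By Lemma 3, $n$ divides $K^m+z$ for an integer $z=xy$ with
$$|z|\le16K^{2m}/n_0^4\le16\,n^{1-\varepsilon}.$$
Every node must be reached from all $n$ nodes, so $K^m\ge n$, and therefore $K^m+z\ne0$.

For $n\le N$, there are $O(N^{1-\varepsilon}\log N)$ pairs $(m,z)$, and each accounts for $N^{o(1)}$ divisors $n$. So these values of $n$ also have density zero. ∎
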